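\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\im}{\mathrm{i}}
\begin{document}

\title{Approximating the Optimal $\mathcal{L}_2$-Gain of Large-scale Systems under Round-Robin Communication Protocol is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far the known sufficient conditions for distributed $\mathcal{L}_2$-gain control under Round-Robin communication protocol can be improved. The best level attainable with unconstrained constant gains is shown to be PSPACE-hard to approximate, even within a factor exponential in a power of the input length. This holds for open-loop stable plants with binary-encoded coefficients on undirected graphs of unbounded degree, with one input and at most four states per subsystem. If some subsystems may be unactuated, the same holds for nonlinear time-varying controllers that share all their data. In that case the strong exponential time hypothesis also excludes running time $(e-\varepsilon)^D$ times a polynomial, where $D$ is the longest polling cycle. Finally, an example with unactuated subsystems shows unconditionally that near-optimal gains can force an exponentially small decay rate or a doubly exponential constant in every stability estimate.
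\end{abstract}

\section{Introduction}
In a large-scale system, a sub-controller can save bandwidth by polling its neighbors one at a time in a fixed cyclic order. Yu and Xiong \cite{yu} studied $\mathcal{L}_2$-gain control under this Round-Robin protocol. Building on the time-delay approach of \cite{liu,ugr}, they obtained controller gains from linear matrix inequalities (LMIs) of polynomial size. Their conditions are only sufficient. It is natural to try to close the gap with richer functionals, sharper integral inequalities, bilinear matrix inequalities (BMIs) or more general controllers.

Two lines of work bear on how far this can go. The first treats multirate systems exactly by lifting \cite{chen,voul}. The lifted problem grows with the least common multiple of the polling cycles, which can be exponential when the degrees differ. These works do not show that such growth is necessary. The second concerns time-invariant design. Static output feedback is NP-hard with bounds on the gains \cite{blondel} and, as was shown recently, without them \cite{lofberg,ahmadi}. However, those problems have exact BMI formulations of polynomial size, and they become tractable once a centralized dynamic controller is allowed.

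This paper shows that neither remedy is available under Round-Robin protocol, barring a collapse of complexity classes. From a quantified Boolean formula and a number $\Gamma$, we construct a stable plant in which some subsystems are unactuated. If the formula is false, a controller of the form used in \cite{yu} attains $\mathcal{L}_2$-gain $1$. If it is true, no controller that uses the polled data attains a gain below $\Gamma$. We then give every subsystem an input and preserve the gap for the controllers of \cite{yu}. To our knowledge, no PSPACE-hardness result was available for this design problem or for multirate $H_\infty$ synthesis. An example gives a further obstruction that needs no complexity assumption.

Several ingredients are borrowed. Encoding by residues modulo primes goes back to \cite{stock}, and prime update cycles yield PSPACE-hardness for nonlinear Boolean networks in \cite{perrot}. That a clock and a very small memory suffice for PSPACE is due to \cite{cai}. Conversion from residues to binary digits in small space is treated in \cite{hesse}. Inputs that leave the measurements unchanged are familiar from zero dynamics and undetectable attacks \cite{pasq}. The work here is to combine these ideas in a time-invariant continuous-time plant whose gains the designer is free to choose.

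\textbf{Notation}: The symbol $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $\mathcal{L}_2$ norm of a function or the $\ell_2$ norm of a sequence. The unit delay, on functions or sequences, is $q$. Sequences are written $y[k]$, and $e_k$ is the unit impulse at $k$. The operator $I_{p,c}$ keeps the entries with $k\equiv c \pmod p$ and sets the others to zero. A hat denotes the Fourier transform. A transfer function also denotes its input-output map.

\section{Problem Formulation}
We use the model of \cite{yu} without feedthrough:
\begin{equation}\label{plant}
\begin{aligned}
\dot x_i&=A_{ii}x_i+\sum_{j\in\mathbb{N}_i}A_{ij}x_j+B_iu_i+E_iw_i,\\
z_i&=C_ix_i,\qquad i=1,\dots,N.
\end{aligned}
\end{equation}
The coefficients are rational and written in binary. The ordered neighbor sets $\mathbb{N}_i=\{i_1,\dots,i_{d_i}\}$ come from an undirected graph. A subsystem is \emph{actuated} if $B_i$ is nonzero with full column rank. It is \emph{unactuated} if it has no input and hence no sub-controller.

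The sampling period is $1$. At time $k$, sub-controller $i$ polls the neighbor $i_l$ with $l\equiv1-k\pmod{d_i}$. Thus a chosen neighbor can be polled in any prescribed residue class modulo $d_i$, by ordering $\mathbb{N}_i$ suitably. Let $k_{ij}(t)\le t$ be the latest instant at which $i$ polled $j$. The controller of \cite{yu} is
\begin{equation}\label{ctrl}
u_i(t)=K_{ii}x_i(t)+\sum_{j\in\mathbb{N}_i}K_{ij}x_j(k_{ij}(t)).
\end{equation}
Let $D$ be the largest $d_i$ of an actuated subsystem. The closed loop is exponentially stable if there are $M,\alpha>0$ such that, when $w=0$,
\begin{equation}\label{stab}
|x(t)|\le Me^{-\alpha(t-k)}\big(\max|\phi|+\|\dot\phi\|\big),\quad t\ge k,
\end{equation}
for all integers $k$ and all absolutely continuous initial functions $\phi$ on $[k-D,k]$. Its $\mathcal{L}_2$-gain is $\sup\|z\|/\|w\|$ under zero initial conditions.

A \emph{pooled controller} is any causal rule that computes all inputs from the states of all actuated subsystems and all polled values, and that yields a unique trajectory for each $w$. It may be nonlinear, dynamic and time-varying. Its gain is the least $\gamma$ such that $\|z\|\le\gamma\|w\|$ for all $w$. We study two quantities:
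\begin{enumerate}[(i)]
\item $\gamma_{\rm s}$, the infimum of the gain over stabilizing controllers \eqref{ctrl};
\item $\gamma_{\rm p}\le\gamma_{\rm s}$, the infimum over pooled controllers.
\end{enumerate}

Consider a formula $\Phi=\mathsf{Q}_1b_1\cdots\mathsf{Q}_nb_n\,\varphi(b_1,\dots,b_n)$, with $\mathsf{Q}_a\in\{\exists,\forall\}$ and $\varphi$ in conjunctive normal form. Deciding whether $\Phi$ is true is PSPACE-complete \cite{stock}.

Identify $j\in\{0,\dots,2^n-1\}$ with its binary digits $b_1\cdots b_n$, most significant first. Call level $a$ \emph{open at $j$} if $b_a=0$ and $(\mathsf{Q}_a,\varphi(j))$ is $(\exists,0)$ or $(\forall,1)$. Let $h(j)$ be the largest open level. If none is open, let $h(j)=\T$ when $\varphi(j)=1$ and $h(j)=\F$ otherwise. Define maps $f_j$ on $\{0,\dots,n,\T,\F\}$ that fix $\T$ and $\F$ and satisfy
\begin{equation*}
f_j(a)=\begin{cases}h(j),&2^{n-a}\text{ divides }j,\\
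a,&\text{otherwise, if }a\ge1,\\
\F,&\text{otherwise, if }a=0.\end{cases}
\end{equation*}

\begin{example}
For $\forall b_1\exists b_2\,(b_1=b_2)$, one has $h(0)=1$, $h(2)=2$ and $h(3)=\T$. Applying $f_0,\dots,f_3$ in turn gives $0\to1\to1\to2\to\T$.
\end{example}

Fix an integer $\Gamma\ge2$, and let $S$ be the length of $\Phi$ plus $\lceil\log_2\Gamma\rceil$. By padding, assume that $n\ge3$ and that $S$ exceeds a suitable absolute constant. Let $p_1<\dots<p_m$ be the first odd primes, with $m$ minimal such that
\begin{equation*}
L:=p_1\cdots p_m\ge2^{\,n+\lceil\log_2S\rceil^2}.
\end{equation*}
The prime number theorem gives, as $S\to\infty$,
\begin{equation}\label{pnt}
p_m=(1+o(1))\ln L=(\ln2+o(1))(n+\log_2^2S).
\end{equation}
Define the clock
\begin{equation*}
j(k)=\big\lfloor 2^n\big((-k)\bmod L\big)/L\big\rfloor .
\end{equation*}
A \emph{round} is a translate of $(-L,0]$ by a multiple of $L$. As $k$ decreases through a round, $j(k)$ takes the values $0,\dots,2^n-1$ in order, each at least $\lfloor L/2^n\rfloor$ times.

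The construction rests on three lemmas.

\begin{lemma}\label{Ldiag}
In time $S^{O(1)}$ one can construct a diagram with layers $0,\dots,\ell$ and the following properties. Layer $0$ consists of the roots $0,\dots,n$, and layer $\ell$ of the terminals $1',\dots,n',\T,\F$. Each nonterminal vertex $v$ has a prime $p(v)\in\{p_1,\dots,p_m\}$ and, for each residue $c$ modulo $p(v)$, a successor $v\cdot c$ in the next layer. For every integer $k$, the steps $v\mapsto v\cdot k$ lead from root $a$ to the terminal that corresponds to $f_{j(k)}(a)$.
\end{lemma}
\begin{IEEEproof}
Let $c_i\in\{0,\dots,p_i-1\}$ satisfy $c_iL/p_i\equiv-k\pmod{p_i}$. Then $c_i$ depends only on $k\bmod p_i$, and $\sum_ic_i/p_i\equiv-k/L\pmod1$. Tabulate all possible values of $c_i/p_i$, rounded up to multiples of $2^{-b}$, where $b$ is minimal with $2^b>m2^nL$. Rounding increases $2^n\sum_ic_i/p_i$, a multiple of $1/L$, by less than $1/L$. Hence the first $n$ binary digits after the point of the rounded sum are those of $j(k)$.

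Column-by-column addition computes any one of these digits with $O(\log S)$ work bits, because the carry is at most $m$. A machine that reads $\Phi$ and the table, queries the residues of $k$, and recomputes digits when needed can therefore evaluate $f_{j(k)}(a)$ with $O(\log S)$ work bits. Give it a polynomial time limit, with output $\F$ if the limit is reached. Take as vertices its configurations just before a query, layered by the number of earlier queries. Dummy queries make all computations equally long. There are $S^{O(1)}$ configurations, and their successors are found by simulation.
\end{IEEEproof}

Put $\delta_0=p_m+13$ and $\delta=\ell\delta_0$. Both are even. Since $\delta=S^{O(1)}$, we have $\delta\le\lfloor L/2^n\rfloor$. A \emph{path} moves from a pair $(v,k)$ with $v$ nonterminal to $(v\cdot k,k)$, and from $(a',k)$ to $(a,k-\delta)$. It ends on reaching $\T$ or $\F$.

\begin{lemma}\label{Lpath}
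The path from $(0,k)$ ends in the round containing $k$. It ends at $\T$ if and only if $j(k)=0$ and $\Phi$ is true. Every path spans at most $2L$ time units.
\end{lemma}
\begin{IEEEproof}
Evaluate $\Phi$ depth first, skipping the branch $b_a=1$ whenever the branch $b_a=0$ settles $\mathsf{Q}_a$. After leaf $j$ is visited, its value passes upward until it meets an open level. If there is none, it is the value of $\Phi$. Otherwise, with $a=h(j)$, the next visited leaf is $b_1\cdots b_{a-1}10\cdots0$. This is the first multiple of $2^{n-a}$ after $j$. Thus $f_{2^n-1}\circ\dots\circ f_0(0)$ is $\T$ if $\Phi$ is true and $\F$ otherwise.

If $j(k)\ne0$, the path from $(0,k)$ ends at $(\F,k)$. If $j(k)=0$, it applies $f_0,f_1,\dots$ in order, each at least once, because $\delta\le\lfloor L/2^n\rfloor$. Repetitions do not matter, since $f_j\circ f_j=f_j$. Finally, a path that enters a new round applies $f_0$, which sends every root to $h(0)$. It therefore ends in that round.
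\end{IEEEproof}

Given sequences $\psi_\T$ and $\rho_v$, with $v$ nonterminal, consider
\begin{equation}\label{rec}
\psi_v[k]=\rho_v[k]+\psi_{v\cdot k}[k],\quad \psi_{a'}=q^\delta\psi_a,\quad\psi_\F=0.
\end{equation}
By Lemma~\ref{Lpath}, this has exactly one solution. The entry $\psi_v[k]$ is the sum of the values of $\rho$ along the path from $(v,k)$, plus $\psi_\T[k']$ if that path ends at $(\T,k')$. In particular, \emph{$\rho$ determines $\psi_0$ if and only if $\Phi$ is false}. In our plant the polls will reveal $\rho$, and the controller will have to reproduce $\psi_0$.

Let $(H_{p,c}y)[k]=y[l]$, where $l$ is the largest integer with $l<k$ and $l\equiv c\pmod p$. Call an operator \emph{realizable} if it is computed by an acyclic network of $S^{O(1)}$ holds $H_{p,c}$, $2\le p\le p_m$, and sums with weights $\pm1,\pm\frac12$, with a hold on every route from input to output. For $\epsilon\in\{0,1\}$, write $P_\epsilon=I_{2,\epsilon}$, and say that $y$ has parity $\epsilon$ if $y=P_\epsilon y$.

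\begin{lemma}\label{Lgate}
The delays $q^l$ with $3\le l\le S^{O(1)}$ and the operators $R_\epsilon=q^4P_\epsilon(1-q)$ are realizable. For odd $p$ with $3\le p\le p_m$,
\begin{equation}\label{read}
R_{1-\epsilon}H_{p,c}=q^5P_\epsilon I_{p,c}(1-q^p).
\end{equation}
Moreover, there is a realizable $J^\epsilon_{p,c}$ whose output always has parity $\epsilon$ and which equals $q^{\delta_0}I_{p,c}$ on inputs of parity $\epsilon$.
\end{lemma}
\begin{IEEEproof}
The definition of the hold gives
\begin{gather*}
\sum_cH_{p,c}=q+\dots+q^p,\qquad q-H_{2,1-\epsilon}=qP_\epsilon(1-q),\\
(1-q)H_{p,c}=qI_{p,c}(1-q^p).
\end{gather*}
Subtracting the first identity for consecutive periods yields $q^3,q^4,q^5$, and composition yields the longer delays. The second identity then gives $R_\epsilon$, and the third gives \eqref{read}. Set
\begin{align*}
J^\epsilon_{p,c}&=-\tfrac12q^{\delta_0-p-9}R_\epsilon(q^4-q^{p+4})H_{p,c}\\
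&=-\tfrac12q^{\delta_0-p-5}P_\epsilon(q^5-2q^{p+5}+q^{2p+5})I_{p,c}.
\end{align*}
Here $\delta_0-p-9$ is even and at least $4$. On an input of parity $\epsilon$, the projection $P_\epsilon$ removes the two terms with odd delay and keeps the middle term.
\end{IEEEproof}

\section{Limits of Distributed Networked Controller Design}
In this section we construct the plant, bound its optimal gain from both sides, and then remove the unactuated subsystems.

The construction uses an integer $r$. The letter $C$ denotes quantities, varying from line to line, that are at most $2^{S^{O(1)}}$ and \emph{independent of $r$}. We take $r=S^{c_0}$ for a sufficiently large absolute integer $c_0$. Since $L\ge S^{\log_2S}$, we may assume $\delta+2r\le L/4$. Put
\begin{gather*}
\nu=6^{-r},\qquad\Lambda=\nu^{-2},\qquad G(s)=(1+s)^{-r},\\
F(q)=\prod_{i=1}^m(1-q^{p_i}),\qquad F_p(q)=\frac{F(q)}{1-q^p},\\
W(s)=e^{-(\delta-1)s}\,\frac{1-e^{-s}}{s}\,F(e^{-s}).
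\end{gather*}
The plant has three parts. All its subsystems are scalar, and a \emph{lag} is an unactuated subsystem with transfer function $1/(1+s)$.

\emph{Sources and sensors.} For each nonterminal $v$, and for $v=\T$, a disturbance $w_v$ drives a chain of $r$ lags with output $g_v=Gw_v$. Write $g_{a'}=q^\delta g_a$ and $g_\F=0$. We would like to generate
\begin{equation}\label{ideal}
y^\circ_{v,c}=F_{p(v)}(q)(g_v-g_{v\cdot c}),\qquad\zeta^\circ=Wg_0.
\end{equation}
Each transfer function $V$ applied to a chain output in \eqref{ideal} is the Laplace transform of a measure of total variation at most $2^m$ on $[0,\tau]$, where $\tau=\delta+\sum_ip_i$. Replace $V$ by its Taylor polynomial $\tilde V$ of degree $r-2$ at $s=0$, which has rational coefficients. For $r-1\ge17\tau$, the Taylor remainder of the exponential gives
\begin{equation}\label{taylor}
|(V-\tilde V)G|(\im\omega)\le\frac{2^m\tau^{r-1}}{(r-1)!\,|1+\im\omega|}\le\frac{C\nu}{|1+\im\omega|}.
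\end{equation}
The function $\tilde VG$ is a linear combination of $(1+s)^{-2},\dots,(1+s)^{-r}$. Hence the approximation $\zeta$ of $\zeta^\circ$ is a combination of chain states. The approximation of $y^\circ_{v,c}$ is the state of one further lag driven by chain states. We call this lag a \emph{sensor}, add a separate disturbance $\nu w'_{v,c}$ to its input, and denote its state by $y_{v,c}$.

We will use the elementary inequality $\sum_k|f(k)|^2\le2(\|f\|^2+\|\dot f\|^2)$. Together with \eqref{taylor}, it gives
\begin{equation}\label{approx}
\|\zeta-\zeta^\circ\|+\|y-y^\circ\|+\|(y(k)-y^\circ(k))_k\|\le C\nu\|w\|.
\end{equation}
Also, $y^\circ$ and its samples have norm at most $C\|w\|$.

\emph{Polling network.} For $v$ in layer $l$, let $\tau_v=(\ell-l)\delta_0$. Using Lemma~\ref{Lgate}, form a network of holds and sums with the equations
\begin{multline}\label{net}
\chi_v^\epsilon=\sum_c\Big(q^{\tau_v-5}R_{1-\epsilon}H_{p(v),c}\,y_{v,c}\\
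+J^\epsilon_{p(v),\,c+\tau_v-\delta_0}\chi^\epsilon_{v\cdot c}\Big)
\end{multline}
for nonterminal $v$ and $\epsilon\in\{0,1\}$. Close its loops by $\chi^\epsilon_{a'}=\chi^\epsilon_a$, and put $\chi^\epsilon_\T=\chi^\epsilon_\F=0$. Its output is $\eta=\chi_0^0+\chi_0^1$. The two parities share the hold attached to each sensor. Follow every hold by its own sum with a single weight $1$.

Implement each sum, with weights $c_{ij}$, by an unactuated \emph{adder}
\begin{equation*}
\dot x_i=\Lambda\Big(-x_i+\sum_jc_{ij}x_j\Big).
\end{equation*}
Implement each $H_{p,c}$ by an actuated \emph{sampler} $\dot x_i=-x_i+u_i$. It has $p$ neighbors: the sensor or adder that supplies its input, the adder that follows it, and $p-2$ idle subsystems $\dot x=-x$. Order them so that the first of these is polled when $k\equiv c\pmod p$. The \emph{nominal gains} are $K_{ii}=1-\Lambda$, the gain $\Lambda$ for that neighbor, and zero for the others.

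\emph{Output.} One lag, the \emph{relay}, is driven by $\eta+\nu w'_{\rm R}$. A chain of $r$ lags is driven by $\zeta$, and the relay state is subtracted at the input of its second lag. The only performance output is $\beta$ times the last state of this chain:
\begin{equation}\label{out}
z=\beta G(\zeta-\eta-\nu w'_{\rm R}).
\end{equation}
Here $\beta=6^r/C'$, where $C'=2^{S^{O(1)}}$ is fixed in the next proof.

Apart from the edges at the samplers, the graph has an edge exactly where there is a physical coupling. Only the samplers are actuated, so $D\le p_m$. The couplings are acyclic, so the open-loop matrix is triangular after reordering, with diagonal entries at most $-1$. All data are computable in time $S^{O(1)}$.

\begin{proposition}\label{Pgood}
The nominal gains are exponentially stabilizing, and the resulting gain from $w$ to the states of the sensors and the relay is at most $C$. If $\Phi$ is false, the gain from $w$ to $z$ is at most $1$.
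\end{proposition}
\begin{IEEEproof}
The proof has three steps.

\textbf{Step 1: The exact network.} Let $X[k]$ collect the sampler and adder states at time $k$, and the input values held just after the poll at $k$. Suppose for now that these subsystems settle instantly at the equilibrium determined by the held values. Then
\begin{equation*}
X[k+1]=\mathcal{A}^\circ_kX[k]+\mathcal{B}_ky(k+1),
\end{equation*}
where both matrices have norm at most $C$, and the node values obey \eqref{net}.

Consider a free response from any time and any state. Cutting the network at the signals $\chi^\epsilon_a$ leaves an acyclic network with memory $T_0=S^{O(1)}$. The first $2T_0+\delta$ steps amplify the state by at most $C$. After $T_0$ steps, each $\chi^\epsilon_a$ has parity $\epsilon$. After $2T_0$ steps, Lemmas~\ref{Ldiag} and \ref{Lgate} therefore give
\begin{equation*}
\chi^\epsilon_a[k]=\chi^\epsilon_{b}[k-\delta],\qquad b=f_{j(k-\delta)}(a).
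\end{equation*}
This recursion only copies or erases values, and by Lemma~\ref{Lpath} it eventually erases them all. Thus all transition matrices have norm at most $C$ and vanish after $5L$ steps. The causal operator $(I-q\mathcal{A}^\circ)^{-1}$ consequently has norm at most $C$ on $\ell_2$.

\textbf{Step 2: The actual network.} On $[k,k+1]$, every sampler and adder differs from that equilibrium by at most
\begin{equation}\label{settle}
Ce^{-\Lambda(t-k)/2}|X[k]|.
\end{equation}
This is immediate for samplers. For adders it follows by induction along the couplings, since the convolution of $\Lambda e^{-\Lambda t}$ and $e^{-\Lambda t/2}$ is at most $2e^{-\Lambda t/2}$. The actual one-step matrices therefore satisfy $\|\mathcal{A}_k-\mathcal{A}_k^\circ\|\le Ce^{-\Lambda/2}$. A Neumann series gives
\begin{equation*}
\|(I-q\mathcal{A})^{-1}-(I-q\mathcal{A}^\circ)^{-1}\|\le Ce^{-\Lambda/2}\le\tfrac12 .
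\end{equation*}
The transition matrices are the blocks of these operators. Hence the actual ones are bounded and have norm at most $1/2$ over $5L$ steps. The closed loop is a cascade of this network with stable systems, so it is exponentially stable.

Let $\eta^\circ[k]$ be the output of the exact network driven by the samples of $y^\circ$, and put $\eta^\circ(t)=\eta^\circ[k]$ on $(k-1,k]$. The transients \eqref{settle} have total $\mathcal{L}_2$ norm at most $C\Lambda^{-1/2}\|X\|$. With \eqref{approx} and $\Lambda^{-1/2}=\nu$, we obtain
\begin{equation}\label{eta}
\|\eta-\eta^\circ\|\le C\nu\|w\|,\qquad\|\eta^\circ\|\le C\|w\|.
\end{equation}
This also proves the bound on the sensors and the relay.

\textbf{Step 3: Reconstruction.} Let $\psi_v$ be the sequence of samples of $F(q)g_v$. It solves \eqref{rec} with
\begin{equation*}
\rho_v=\sum_cI_{p(v),c}(1-q^{p(v)})\,y^\circ_{v,c}.
\end{equation*}
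Let $\tilde\psi$ solve \eqref{rec} with the same $\rho$ and $\tilde\psi_\T=0$. By Lemma~\ref{Lgate} and the identity $q^lI_{p,c}=I_{p,c+l}q^l$, the sequences $\chi_v^\epsilon=q^{\tau_v}P_\epsilon\tilde\psi_v$ solve \eqref{net} with input $y^\circ$. They vanish at negative times, so $\eta^\circ[k]=\tilde\psi_0[k-\delta]$.

If $\Phi$ is false, then $\tilde\psi_0=\psi_0$. Poisson summation gives
\begin{equation*}
\hat\eta^\circ(\omega)-\hat\zeta^\circ(\omega)=W(\im\omega)\sum_{l\ne0}\hat g_0(\omega+2\pi l).
\end{equation*}
Since $|1+\im\omega||1+\im\omega'|\ge|\omega-\omega'|$, it follows that
\begin{equation*}
\|G(\eta^\circ-\zeta^\circ)\|\le2^m\sum_{l\ne0}(2\pi|l|)^{-r}\|w_0\|\le C\nu\|w\|.
\end{equation*}
Combining this with \eqref{approx}, \eqref{out} and \eqref{eta} yields $\|z\|\le\beta C\nu\|w\|$. Take for $C'$ an integer upper bound on this last constant.
\end{IEEEproof}

The next proposition turns a solution of \eqref{rec} into a disturbance. The polling instants of the sensors are invariant under shifts by $L$. A disturbance that starts at a negative multiple of $L$ can therefore be moved into $[0,\infty)$, and we omit this shift from the notation.

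\begin{proposition}\label{Pbad}
Let $\psi^*$ solve \eqref{rec} with data $\rho^*$. Suppose that its entries lie in $\{0,\pm1\}$ and vanish outside $[-L,2L]$. Suppose also that $\psi_0^*$ is nonnegative, vanishes outside $(-L/4,0]$, and satisfies $\psi_0^*[0]=1$. Then there is a disturbance $w$, starting from rest and with $w'_{\rm R}=0$, such that the polled values of each sensor are
\begin{equation}\label{seen}
I_{p,c}y_{v,c}=(1-q^L)^{m-1}\frac{1-q^L}{1-q^p}\,I_{p,c}\rho_v^*,
\end{equation}
where $p=p(v)$, and
\begin{equation}\label{large}
\|G\zeta\|_{\mathcal{L}_2[0,L/4]}\ge\frac1{2\sqrt L},\qquad\Gamma\|w\|\le\frac{\beta}{16\sqrt L}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Each $(1-q^L)/(1-q^{p_i})$ is a polynomial. Define
\begin{equation*}
g_v^*=\prod_{i=1}^m\frac{1-q^L}{1-q^{p_i}}\,\psi_v^*.
\end{equation*}
These sequences have finite support and $\ell_1$ norm at most $C$. Work first on the whole time axis, with no sensor noise. Set
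\begin{equation*}
\hat w_v(\omega)=(1+\im\omega)^r\hat g_v^*(\omega),\quad|\omega|<\pi,
\end{equation*}
and $\hat w_v=0$ elsewhere. Then $g_v(k)=g_v^*[k]$ and $\|w\|\le C4^r$. Because $I_{p,c}$ commutes with $q^p$, the signals $y^\circ$ satisfy \eqref{seen}.

Let $b$ be the impulse response of $G(s)(1-e^{-s})/s$, and put
\begin{equation*}
\theta(t)=\sum_k\big((1-q^L)^m\psi_0^*\big)[k]\,b(t-k-\delta+1).
\end{equation*}
The transform of $\theta$ is $GW\hat g_0^*$, and that of $G\zeta^\circ$ is its restriction to $|\omega|<\pi$. Hence $\|\theta-G\zeta^\circ\|\le C3^{-r}$.

On $[0,L/4]$, only the unshifted copy of $\psi_0^*$ contributes to $\theta$, so $\theta(t)\ge b(t-\delta+1)$. The function $b$ is a probability density on $[0,\infty)$ with mean $r+\frac12$. At least half of its mass lies in $[0,2r+1]$. Since $\delta+2r\le L/4$, the Cauchy--Schwarz inequality gives $\|\theta\|_{\mathcal{L}_2[0,L/4]}\ge L^{-1/2}$. By \eqref{approx},
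\begin{equation*}
\|G\zeta\|_{\mathcal{L}_2[0,L/4]}\ge L^{-1/2}-C3^{-r}-C\nu4^r\ge\tfrac34L^{-1/2}.
\end{equation*}
Also by \eqref{approx}, the error in \eqref{seen} has norm at most $C\nu4^r$.

Now set $w$ to zero before a sufficiently negative multiple of $L$. By continuity, the first inequality in \eqref{large} holds, and the error in \eqref{seen} still has norm at most $C\nu4^r$. For a given sensor, let $\varepsilon[k]$ be this error. It is zero at unpolled instants and up to the starting time. The noise
\begin{equation*}
w'_{v,c}(t)=-\frac{\varepsilon[k]-e^{-1}\varepsilon[k-1]}{\nu(1-e^{-1})},\quad t\in(k-1,k],
\end{equation*}
adds exactly $-\varepsilon[k]$ to the sensor state at time $k$. Its norm is at most $3\|\varepsilon\|/\nu$, and it does not affect $\zeta$. Thus \eqref{seen} holds exactly, and the complete disturbance has norm at most $C4^r$. Since $\beta=6^r/C'$ and $\Gamma\sqrt L\le C$, the second inequality in \eqref{large} follows from the choice of $r$.
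\end{IEEEproof}

\begin{theorem}\label{T1}
Given $\Phi$ and $\Gamma$, one can construct in time $S^{O(1)}$ an open-loop stable system \eqref{plant} with scalar subsystems, some of them unactuated, and $D\le(\ln2+o(1))(n+\log_2^2S)$, such that
\begin{enumerate}[(i)]
\item if $\Phi$ is false, then $\gamma_{\rm p}\le\gamma_{\rm s}\le1$;
\item if $\Phi$ is true, then $\gamma_{\rm s}\ge\gamma_{\rm p}\ge\Gamma$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The bound on $D$ is \eqref{pnt}, and (i) is Proposition~\ref{Pgood}. If $\Phi$ is true, the path from $(0,0)$ ends at some $(\T,k')$ with $k'\in(-L,0]$. Solve \eqref{rec} with $\rho^*=0$ and $\psi_\T^*=e_{k'}$. By Lemma~\ref{Lpath}, the solution meets the hypotheses of Proposition~\ref{Pbad}. We obtain a disturbance $w$ for which every polled sensor value is zero.

Take a pooled controller with finite gain, and let $u^\circ$ be its input under zero disturbance. The corresponding output is zero. The sampler, adder and idle states depend only on the input, while the sensor states depend only on the disturbance. Thus the pairs $(w,u^\circ)$ and $(0,u^\circ)$ give the controller identical data. By uniqueness, it also applies $u^\circ$ under $w$. Linearity of the plant gives $z=\beta G\zeta$, and \eqref{large} gives $\|z\|\ge8\Gamma\|w\|>0$.
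\end{IEEEproof}

\begin{remark}
Attaching a decoupled actuated state to each unactuated subsystem does not preserve this proof. A sensor could use that state to signal what it knows, at arbitrarily small amplitude. The next theorem shows that such signals can be jammed when the controller has the form \eqref{ctrl}.
\end{remark}

\begin{theorem}\label{T2}
Given $\Phi$ and $\Gamma$, one can construct in time $S^{O(1)}$ an open-loop stable system \eqref{plant} in which every subsystem has at most four states and every $B_i$ is a nonzero column, such that $\gamma_{\rm s}\le1$ if $\Phi$ is false and $\gamma_{\rm s}\ge\Gamma$ if $\Phi$ is true.
\end{theorem}
\begin{IEEEproof}
Start from the plant of Theorem~\ref{T1}, and call the sensors and the relay \emph{gateways}. Give every other unactuated subsystem a second state $\dot\sigma_j=-\sigma_j+u_j$. Give each gateway $j$, with original state $x_j$, a second state $\sigma_j$ and one new neighbor with states $\xi_1,\dots,\xi_4$:
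\begin{align*}
\dot\sigma_j&=-\sigma_j+u_j+\xi_1,&\dot\xi_1&=-\xi_1+w''_j,\\
\dot\xi_2&=-\xi_2+\xi_1,&\dot\xi_3&=-\xi_3+\sigma_j-\xi_2,\\
\dot\xi_4&=-\xi_4+u'_j.
\end{align*}
Here $u'_j$ and $w''_j$ are the input and the disturbance of the new subsystem. From rest, $\xi_3=(1+s)^{-2}u_j$. Add the outputs $\beta'\xi_3$ and $x_j/C''$. The integer $C''$ bounds the gain to the gateways in Proposition~\ref{Pgood}, and $\beta'=2^{S^{O(1)}}$ is chosen below. The neighbor lists of the samplers are unchanged.

If $\Phi$ is false, use the nominal gains and set all new gains to zero. The closed loop is stable with gain at most $\sqrt2$. We show that, if $\Phi$ is true, no stabilizing controller \eqref{ctrl} has gain at most $2\Gamma$. Halving all outputs then proves the theorem.

Suppose that such a controller exists. At a gateway, write
\begin{equation*}
u_j=\kappa_1x_j+\kappa_2\sigma_j+\mu_j,
\end{equation*}
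where the polled contribution $\mu_j$ is constant on each $[k,k+1)$. Below, $O(\cdot)$ hides absolute constants only.

\textbf{Step 1: The local gains are small.} From rest, all held values vanish on $[0,1)$, so the samplers stay at zero there. Apply only $w''_j=1$ on $[0,1]$. On this interval $x_j=0$, the input $u_j=\kappa_2\sigma_j$ has constant sign, and
\begin{equation*}
|u_j(t)|\ge|\kappa_2|\int_0^te^{-(1+|\kappa_2|)(t-t')}(1-e^{-t'})\,dt'.
\end{equation*}
For $t\ge\frac12$, this is at least $|\kappa_2|/(25(1+|\kappa_2|))$. Hence $|\kappa_2|/(1+|\kappa_2|)=O(\|\xi_3\|)=O(\Gamma/\beta')$. For large $\beta'$, we get $|\kappa_2|=O(\Gamma/\beta')$ and $|\kappa_2|\le1$.

Next apply only the gateway's own noise $w'=1$ on $[0,1]$. On this interval,
\begin{equation*}
x_j=\nu(1-e^{-t}),\qquad\dot\sigma_j=(\kappa_2-1)\sigma_j+\kappa_1x_j,
\end{equation*}
and $\xi_3=(1+s)^{-1}\sigma_j$. These signals have constant sign, so $\nu|\kappa_1|=O(\|\xi_3\|)=O(\Gamma/\beta')$.

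\textbf{Step 2: The gateway inputs are small.} Let $\bar w=(w,w'')$ be any disturbance. By stability, all signals are in $\mathcal{L}_2$. Since $\mu_j$ is constant on unit intervals, restricting Parseval's formula to $|\omega|\le\pi$ gives
\begin{equation*}
\|(1+s)^{-2}\mu_j\|\ge\frac{2\|\mu_j\|}{\pi(1+\pi^2)}\ge\frac{\|\mu_j\|}{18}.
\end{equation*}
Therefore
\begin{equation*}
\|u_j\|\le18\|\xi_3\|+19\big(|\kappa_1|\|x_j\|+|\kappa_2|\|\sigma_j\|\big).
\end{equation*}
The assumed gain gives $\|\xi_3\|\le2\Gamma\|\bar w\|/\beta'$ and $\|x_j\|\le2\Gamma C''\|\bar w\|$. Moreover, $\|\sigma_j\|\le\|u_j\|+\|\bar w\|$. Using Step 1 and absorbing the term in $\|u_j\|$, we obtain
\begin{equation}\label{small}
\|u_j\|=O\Big(\frac{\Gamma^2C''}{\nu\beta'}\Big)\|\bar w\|.
\end{equation}

\textbf{Step 3: Jamming.} From rest,
\begin{equation*}
\sigma_j=(1+s)^{-1}u_j+(1+s)^{-2}w''_j.
\end{equation*}
Let $\mathcal{U}$ be the linear closed-loop map from $\bar w$ to the samples of the first term, at all gateways and all $k\ge1$. The map from $w''$ to the samples of the second term has a right inverse $\mathcal{V}$ of norm $O(1)$. Indeed, interpolate the desired samples by translates of a fixed smooth bump supported in $(-\frac12,\frac12)$, and apply $(1+d/dt)^2$.

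By \eqref{small}, a choice $\beta'=2^{S^{O(1)}}$ that does not depend on the controller gives $\|\mathcal{V}\mathcal{U}\|\le\frac12$. Take the disturbance $w$ from the proof of Theorem~\ref{T1}. By contraction, the equation $w''=-\mathcal{V}\mathcal{U}(w,w'')$ has a solution with $\|w''\|\le\|w\|$. Under this disturbance, $\sigma_j(k)=0$ at every gateway and every $k$.

The original sensor states are unaffected by $u$ and $w''$, so they still vanish when polled. Consider the samplers, adders and idle subsystems, including their new states, together with the original relay state. They receive only zeros from the rest of the system, and so they stay at zero. The original output is again $\beta G\zeta$. By \eqref{large}, $\|z\|\ge8\Gamma\|w\|\ge4\Gamma\|\bar w\|>0$, a contradiction.
\end{IEEEproof}

Let $\exists\mathbb{R}$ be the class of problems reducible in polynomial time to the real feasibility of polynomial equations and inequalities with rational coefficients. It is contained in PSPACE \cite{canny}. The strong exponential time hypothesis (SETH) \cite{imp} states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $n$ variables cannot be solved in time $O((2-\varepsilon)^n)$.

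\begin{theorem}\label{T3}
Let $\lambda$ be the length of the description of \eqref{plant}. Consider either the systems of Theorem~\ref{T2} with $\gamma=\gamma_{\rm s}$, or those of Theorem~\ref{T1} with $\gamma$ the optimum over any class of pooled controllers that contains the stabilizing controllers \eqref{ctrl}. There is an absolute $c>0$ such that the following hold.
\begin{enumerate}[(i)]
\item Distinguishing $\gamma\le1$ from $\gamma\ge2^{\lambda^c}$ is PSPACE-hard.
\item Unless $\exists\mathbb{R}=\mathrm{PSPACE}$, no system of LMIs, BMIs or polynomial inequalities with rational coefficients, constructible in polynomial time, is always feasible in the first case and infeasible in the second.
\item Under SETH, for the systems of Theorem~\ref{T1} and any fixed $\varepsilon\in(0,1)$, no algorithm distinguishes $\gamma\le1$ from $\gamma\ge2$ in time $(e-\varepsilon)^D\lambda^{O(1)}$.
\end{enumerate}
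\end{theorem}
\begin{IEEEproof}
Let $\log_2\Gamma$ be the length of $\Phi$. Then $\lambda\le(\log_2\Gamma)^{O(1)}$, which proves (i). Matrix inequalities become polynomial conditions when Cholesky factors are introduced as variables. A system as in (ii) would therefore put the PSPACE-complete language of false formulas in $\exists\mathbb{R}$.

For (iii), quantify all variables of a $k$-SAT instance existentially, remove repeated clauses, and take $\Gamma=2$. Then $S=n^{O(k)}$ and $D\le(\ln2+o(1))n$. The algorithm would solve $k$-SAT in time $2^{(\ln(e-\varepsilon)+o(1))n}$ for every fixed $k$, contrary to SETH.
\end{IEEEproof}

\begin{remark}
The period of the polling pattern divides $\mathrm{lcm}(1,\dots,D)=e^{(1+o(1))D}$. Thus (iii) says that the exponential cost of lifting over one period cannot be avoided in general, and the base of the exponential cannot be lowered. With continuous communication, by contrast, the bounded real lemma expresses constant-gain design as one BMI of polynomial size. The obstruction in (ii) is therefore due to the protocol.
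\end{remark}

\begin{remark}
These are worst-case results. They use many different degrees and coefficients of exponentially different magnitudes, each with polynomially many bits. They do not exclude accurate design on graphs of bounded degree, such as the chains tested in \cite{yu}, or for a sufficiently small sampling period. The bounds for pooled controllers and the bound in (iii) are proved only when unactuated subsystems are allowed.
\end{remark}

\section{An Analytical Example}
The conditions in \cite{yu} fix decay parameters before the LMIs are solved. The following example shows, without any complexity assumption, what prescribing a decay rate can cost.

\begin{example}
Take the plant of Theorem~\ref{T1} for the false formula $\exists b_1\cdots\exists b_n\,(b_1\wedge\neg b_1)$ and $\Gamma=2^n$, with $n$ large. Its description has length $n^{O(1)}$, while $L\ge2^n$ and $L\ge e^{(1-o(1))D}$. Its open-loop matrix is triangular with diagonal entries at most $-1$, so zero gains satisfy \eqref{stab} with $\alpha=\frac12$ and $M=2^{n^{O(1)}}$. The nominal gains attain $\mathcal{L}_2$-gain at most $1$.

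We claim that \emph{every} controller \eqref{ctrl} with $\mathcal{L}_2$-gain at most $2^n$ can satisfy \eqref{stab} only if
\begin{equation}\label{trade}
M\ge\frac{e^{\alpha L/2}}{5L^2}.
\end{equation}

For this formula every leaf is visited, and $h(j)=1$ only for $j=2^{n-1}-1$. Hence paths from root $0$ visit root $1$ only at times with $j(k)\in\{2^{n-1}-1,2^{n-1}\}$. The path from $(0,0)$ visits some $(1,k_1)$ with $j(k_1)=2^{n-1}$. Let $p=p(1)$, and choose $k_2\equiv k_1\pmod p$ in the same round with $j(k_2)=2^{n-1}+1$. Then
\begin{equation*}
-3L/4<k_2<k_1\le-L/2 .
\end{equation*}
Solve \eqref{rec} with $\rho_1^*=e_{k_1}-e_{k_2}$ and all other data zero. No path from root $0$ visits $(1,k_2)$, so Proposition~\ref{Pbad} applies. By \eqref{seen}, just one sensor has nonzero polled values, namely
\begin{equation*}
-(1-q^L)^m(e_{k_2}+e_{k_2+p}+\dots+e_{k_1-p}).
\end{equation*}
Up to time $L/4$ there are at most $L$ such values. Each has modulus $1$ and occurs no later than $k_1-p$.

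Consider the free solution started at a polling instant $k$ of this sensor. Let the initial function be zero except that the sensor rises linearly from $0$ to $1$ on $[k-1,k]$. Its norm in \eqref{stab} is $2$, and the polled values are $1,e^{-p},e^{-2p},\dots$. Subtracting $e^{-p}$ times the corresponding solution started at $k+p$ leaves the response to a single polled value $1$. By \eqref{stab}, each of the values above therefore changes $z/\beta$ by at most $4Me^{-\alpha L/2}$ on $[0,L/4]$. Superposition and \eqref{large} give
\begin{equation*}
\frac1{16\sqrt L}\ge\frac{\Gamma\|w\|}{\beta}\ge\frac{\|z\|}{\beta}\ge\frac1{2\sqrt L}-2L^{3/2}Me^{-\alpha L/2},
\end{equation*}
which implies \eqref{trade}.

Suppose now that a Lyapunov--Krasovskii functional for such a controller decays like $e^{-2\alpha t}$ and lies between $c_1|x|^2$ and $c_2(\max|\phi|+\|\dot\phi\|)^2$. Then \eqref{stab} holds with $M^2=c_2/c_1$, so $c_2/c_1\ge e^{\alpha L}/(25L^4)$. If the prescribed rate $\alpha$ is constant or inverse polynomial in $n$, this ratio is doubly exponential in $n$, whatever the form of the functional.
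\end{example}

\section{Conclusions}
The optimal $\mathcal{L}_2$-gain of distributed constant-gain control under Round-Robin communication protocol is PSPACE-hard to approximate, even for stable plants in which every subsystem has one input. Unless $\exists\mathbb{R}=\mathrm{PSPACE}$, no efficiently constructible LMI or BMI refinement of the known conditions has bounded conservatism on general graphs. When unactuated subsystems are allowed, the hardness persists for arbitrary controllers that pool their data, and near-optimal constant gains can require exponentially long transients. It remains open whether stabilizability alone is PSPACE-hard, and how well the optimum can be approximated when all polling cycles have the same length.

\end{document}
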